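# A Short Proof of the Main Theorems on Multi Anchor Point Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

When assets far outnumber observations, the leading eigenvector of the sample covariance matrix is an inconsistent estimate of the normalized beta of a one-factor model. Gurdogan and Kercheval [2021] corrected it by shrinkage toward a subspace (the "MAPS estimator") and proved three main theorems. They concern anchor points chosen at random, from rank order information, and from an earlier block of returns.

In this paper we give short, self-contained proofs of all three. The first two follow from a variance bound and one orthogonal projection, and hold with a nearly linear number of anchor points. The third reduces to one row operation in each of two $2\times2$ linear systems. Its original statement needs a correction in a degenerate case, as we show by example.

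**Contents.** 1 Introduction · 2 Main Theorems · 3 Proofs of the Main Theorems · 4 Supplemental Proofs

## 1 Introduction

Our subject is the estimation of a leading eigenvector when the dimension $p$ tends to infinity and the sample size $n$ stays fixed. This "HL regime", whose geometry was described by Hall et al. [2005], is natural in portfolio construction, where there are many stocks and few relevant observations. The sample eigenvector is inconsistent there when the leading eigenvalue grows linearly in $p$ (Jung et al. [2012]).

Goldberg, Papanicolaou and Shkolnik [2022] (GPS) improved the sample eigenvector by moving it toward the constant unit vector. Gurdogan and Kercheval [2021] (GK) replaced that vector by a subspace spanned by "anchor points", which may be random and may grow in number with $p$.

Shkolnik [2022] and Goldberg and Kercheval [2023] connected eigenvector shrinkage with the James-Stein estimator. Goldberg et al. [2025] computed the asymptotic improvement for a target spanned by finitely many constraint vectors. Yoon and Jung [2025] treated several factors and a fixed number of reference directions, with convergence in probability. Seong et al. [2026] studied the regime in which $n$ is proportional to $p$. For GK's comparison between two time blocks, we know of no proof besides the original, which is completed in Gurdogan [2021].

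### 1.1 Mathematical setting and background

We observe a $p\times n$ matrix of returns
$$R=\beta X^T+Z,$$
where $\beta\in\mathbb R^p$ holds the exposures, $X\in\mathbb R^n$ the factor returns, and $Z$ the specific returns. The aim is to estimate $b=\beta/\|\beta\|$.

Write $(\cdot,\cdot)$ for the inner product, $\langle\cdots\rangle$ for linear span, and $P_L$ for orthogonal projection onto $L$. Let $q=(1,\dots,1)^T/\sqrt p$. The PCA estimator $h$ is a leading unit eigenvector of $S=RR^T/n$, signed so that $(h,q)\ge0$. The MAPS estimator for a subspace $L$ is designed to imitate the *oracle*
$$h_L=\frac{P_{\langle h,L\rangle}b}{\|P_{\langle h,L\rangle}b\|},$$
which is the unique unit vector of $\langle h,L\rangle$ nearest to $b$.

### 1.2 Our contributions

We reprove Theorems 2.2, 2.3 and 2.4 of GK, together with the oracle theorem (their Theorem 5.1) on which these rest. Their separate result on tracking error is not considered. There are three simplifications.

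First, GK prove the oracle theorem by a four-step argument with subsequences, because they divide by coefficients that may tend to zero. We keep their orthogonal decomposition and avoid the division, so no cases arise.

Second, two variance bounds replace their fourth moment estimates and their lemmas on Haar measure and spherical caps. This also raises the permitted number of anchor points from $p^\alpha$ with $\alpha<1/2$ to any $\alpha<1$.

The third is the largest saving. For two time blocks, GK find the pooled eigenvector in radicals and then determine the sign of a three-term expression, whose derivation is left to Gurdogan [2021]. This occupies their statements 6.6–6.12. We solve for neither estimator, and compare only the weights given to the old block relative to the new one. If $\rho\in[0,1)$ is the correlation between the two betas, the best relative weight is at most $\rho$, while pooled PCA uses more than $\rho$. If $\rho<0$, the best relative weight is negative, while that of pooled PCA is not.

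Several ingredients are not new. The oracle and the estimate in Section 3.3 are taken from GK. The use of $R^TR$ in Proposition 3.3 is standard; see Jung et al. [2012] and GPS. For targets of fixed dimension, versions of the error formula in Theorem 3.1 appear in Goldberg et al. [2025] and, in their regime, Seong et al. [2026]. Everything needed from these sources is proved below.

Section 2 states the theorems and Section 3 proves them. Section 4 contains the proofs of two supporting propositions, and the counterexample.

## 2 Main Theorems

### 2.1 Assumptions and Definitions

Passing from $p$ to $p+1$ adds an entry to $\beta$ and a row to $Z$. Define the mean $\mu_p$ and dispersion $d_p\ge0$ by
$$\mu_p(\beta)=\frac1p\sum_{i=1}^p\beta(i),\qquad d_p(\beta)^2=\frac1p\sum_{i=1}^p\Big(\frac{\beta(i)}{\mu_p(\beta)}-1\Big)^2 .$$
The assumptions are those of GK.

- **A1.** The $\beta(i)$ are independent and uniformly bounded, $\mu_p(\beta)\to\mu\in(0,\infty)$, and $d_p(\beta)\to d\in(0,\infty)$.
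- **A2.** $\beta$, $X$ and $Z$ are independent.
- **A3.** $X$ has iid centered entries of variance $\sigma^2$.
- **A4.** $Z$ has independent rows, each with mean zero and covariance $\delta^2I$, and $\mathbb E Z_{ij}^4\le M<\infty$ for all $i,j$.

We also take $n\ge2$, $\delta>0$ and $X\ne0$, as is implicit in GK's Lemma 2.1. By A1,
$$\|\beta\|^2/p\to\gamma:=\mu^2(1+d^2),\qquad (b,q)^2\to\frac1{1+d^2}.$$

Let $s_p^2$ be the largest eigenvalue of $S$, and let $l_p^2=(\operatorname{tr}S-s_p^2)/(n-1)$. The MAPS estimator is
$$\hat h_L=\frac{\tau_ph+P_Lh}{\|\tau_ph+P_Lh\|},\qquad \tau_p=\frac{\psi_p^2-\|P_Lh\|^2}{1-\psi_p^2},\qquad \psi_p=\sqrt{1-l_p^2/s_p^2}.$$
The choice $L=\langle q\rangle$ gives the GPS estimator $\hat h_q$.

**Definition 2.1.** A sequence $k_p$ of positive integers is *admissible* if $k_p/p\to0$ and $\sum_pk_p/p^2<\infty$.

GK use "square root dominated" sequences, which satisfy $\sum_pk_p^2/p^2<\infty$. All of these are admissible.

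### 2.2 Random anchor points

A *Haar random subspace* is the image of a fixed nontrivial proper subspace of $\mathbb R^p$ under a Haar distributed orthogonal matrix.

**Theorem 2.1** (GK, Theorem 2.2). *Assume A1–A4. For each $p$, let $L=L_p$ be a random subspace independent of $Z$, and $H=H_p$ a Haar random subspace independent of $Z$ and of $\beta$. Suppose both dimension sequences are admissible, and put $L'=\langle L,q\rangle$ and $L''=\langle H,q\rangle$. Almost surely, the limits below exist and*

*(a)* $\limsup\|\hat h_{L'}-b\|\le\lim\|\hat h_q-b\|$,

*(b)* $\lim\|\hat h_{L''}-b\|=\lim\|\hat h_q-b\|$,

*(c)* $\lim\|\hat h_H-b\|=\lim\|h-b\|$.

Thus anchor points chosen independently of the noise cost nothing in the limit, and uniformly random ones gain nothing.

### 2.3 Anchor points from rank order information

**Definition 2.2.** Let $\mathcal P(p)$ be a partition of $\{1,\dots,p\}$ into $k_p$ atoms. The sequence is *semi-uniform* if, for some constant $C$, all atoms have at most $Cp/k_p$ elements. A partition is *$\beta$-ordered* if its atoms can be listed so that no entry of $\beta$ in one atom exceeds an entry in a later atom. The span of the indicator vectors of the atoms is denoted $L(\mathcal P)$.

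As in GK, the partition is prior information: it may depend on $\beta$, but is independent of $Z$.

**Theorem 2.2** (GK, Theorem 2.3). *Assume A1–A4. If the partitions $\mathcal P(p)$ are semi-uniform and $\beta$-ordered, and $k_p$ is admissible and tends to infinity, then $\|\hat h_{L(\mathcal P(p))}-b\|\to0$ almost surely.*

A ranking of groups of betas is therefore enough for consistency.

### 2.4 An anchor point from the previous time block

Now there are two blocks of $n$ observations,
$$R_t=\beta_tX_t^T+Z_t\quad(t=1,2),\qquad R=[R_1\ R_2].$$
Each $\beta_t$ satisfies A1 and A2, the $2n$ factor returns satisfy A3 with $X_1,X_2\ne0$, and $Z=[Z_1\ Z_2]$ satisfies A4. GK add the following assumption.

- **A5.** Almost surely, $(\beta_1,\beta_2)>0$, the two betas have the same limits $\mu$ and $d$, and their pointwise correlation has a limit
$$\rho=\lim_{p\to\infty}\frac1{pd^2}\sum_{i=1}^p\Big(\frac{\beta_1(i)}{\mu_p(\beta_1)}-1\Big)\Big(\frac{\beta_2(i)}{\mu_p(\beta_2)}-1\Big)\in[-1,1].$$

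With $b_t=\beta_t/\|\beta_t\|$, it follows that
$$\nu:=\lim(b_1,b_2)=\frac{1+\rho d^2}{1+d^2}\ge0,\qquad \nu-\rho=\frac{1-\rho}{1+d^2}.\tag{1}$$

Let $h_t$ be the PCA estimator for $R_t$. The dynamic MAPS estimator $\hat h_L$ is computed from $R_2$ with $L=\langle q,h_1\rangle$. Its competitors are the GPS estimators $\hat h_q^s$ for the single block $R_2$ and $\hat h_q^d$ for the double block $R$. Put
$$\Delta^s=\|\hat h_L-b_2\|-\|\hat h_q^s-b_2\|,\qquad \Delta^d=\|\hat h_L-b_2\|-\|\hat h_q^d-b_2\|.$$
Finally, let $\Omega_0$ be the event that both $\nu=0$ and $\|X_1\|=\|X_2\|$.

**Theorem 2.3** (GK, Theorem 2.4). *Under A1–A5, the following hold almost surely.*

*(a) $\lim\Delta^s\le0$ and $\limsup\Delta^d\le0$. Outside $\Omega_0$, the sequence $\Delta^d$ converges.*

*(b) If $\rho\ne0$, then $\lim\Delta^s<0$. If $\rho\ne1$, then $\lim\Delta^d<0$ outside $\Omega_0$.*

In particular, both improvements are strict under GK's hypothesis $0<|\rho|<1$.

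The event $\Omega_0$ is null if the factor returns have a continuous distribution, or if $\nu>0$. GK do not exclude it, but it has to be excluded. Section 4.3 shows that on $\Omega_0$ the sequence $\Delta^d$ can diverge, with $\limsup\Delta^d=0$, even when $0<|\rho|<1$.

## 3 Proofs of the Main Theorems

Put $W=R/\sqrt p$ and $N=Z/\sqrt p$. The symbol $o(1)$ denotes a scalar, vector or matrix whose Euclidean norm tends to zero.

We use three textbook facts.

- Averages of independent centered random variables with bounded variances tend to zero almost surely (Kolmogorov's strong law).
- For symmetric matrices of fixed size, the eigenvalues are continuous, as is the unit eigenvector of a simple eigenvalue, up to sign. The square root of a positive semidefinite matrix is also continuous.
- A matrix with nonnegative entries has a nonnegative eigenvector for its spectral radius (Perron-Frobenius, needed only in size $2\times2$).

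### 3.1 The Oracle Theorem

For a subspace $L$, let $r_L=\|b-P_Lb\|^2\in[0,1]$. Define
$$\kappa=\frac{\gamma\|X\|^2}{\delta^2},\qquad \psi=\sqrt{\frac{\kappa}{1+\kappa}},\qquad f(r)=\Big(2-2\sqrt{1-\tfrac{r}{1+\kappa r}}\Big)^{1/2}.$$
The function $f$ is continuous and increasing on $[0,1]$, and $f(0)=0$.

**Theorem 3.1.** *Assume A1–A4. Almost surely, every sequence of subspaces $L=L_p$ with $P_LN=o(1)$ satisfies*
$$\hat h_L=h_L+o(1)\qquad\text{and}\qquad\|\hat h_L-b\|=f(r_L)+o(1).$$

Here $L$ may depend on the data, and $r_L$ need not converge. We need two propositions, whose proofs are in Section 4.

**Proposition 3.2.** *Assume A1–A4 and let $k_p$ be admissible. Each of the following holds almost surely.*

1. *$N^TN\to\delta^2I$.*
2. *If $L_p$ is independent of $Z$ and $\dim L_p\le k_p$, then $P_LN=o(1)$. In particular, $N^Tb\to0$ and $N^Tq\to0$.*
3. *If $H_p$ is a Haar random subspace of dimension $k_p$, and $v_p$ is a unit vector independent of $H_p$, then $P_Hv=o(1)$.*

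**Proposition 3.3.** *Assume A1–A4. Almost surely $\psi_p\to\psi$, and for some $\xi\in\mathbb R^n$ not depending on $p$,*
$$h=\frac{WX}{\|WX\|}+o(1)=\psi b+N\xi+o(1).$$

*Proof of Theorem 3.1.* Write $P=P_L$ and $r=r_L$. Since $PN$ and $N^Tb$ are $o(1)$, Proposition 3.3 gives
$$Ph=\psi_pPb+o(1),\qquad (h,b)=\psi_p+o(1).$$
Set $a=\|Ph\|^2=\psi^2(1-r)+o(1)$ and $g=h-Ph$. Then $\|g\|^2=1-a\ge1-\psi^2+o(1)$ stays away from zero, and
$$\psi_p(b,g)=\psi_p(b,h)-(\psi_pPb,Ph)=\psi_p^2-a+o(1).\tag{2}$$
Because $\langle h,L\rangle$ is the orthogonal sum of $L$ and $\langle g\rangle$,
$$\psi_pP_{\langle h,L\rangle}b=\psi_pPb+\frac{\psi_p(b,g)}{1-a}\,g=Ph+\frac{\psi_p^2-a}{1-a}\,g+o(1).\tag{3}$$
By the definition of $\tau_p$,
$$Ph+\frac{\psi_p^2-a}{1-a}\,g=\frac{1-\psi_p^2}{1-a}\,(\tau_ph+Ph).\tag{4}$$
The scalar factor on the right of (4) is positive, and the left side of (3) has norm at least $\psi_p(h,b)\to\psi^2>0$. Normalizing gives $h_L=\hat h_L+o(1)$.

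By (2), $(b,g)=\psi r+o(1)$. The same orthogonal sum therefore gives
$$1-(h_L,b)^2=r-\frac{(b,g)^2}{1-a}=r-\frac{\psi^2r^2}{1-\psi^2+\psi^2r}+o(1)=\frac r{1+\kappa r}+o(1).$$
The second claim follows, since $(h_L,b)\ge0$ and $\|h_L-b\|^2=2-2(h_L,b)$. ∎

### 3.2 Proof of Theorem 2.1

By Proposition 3.2(2), Theorem 3.1 applies to $\{0\}$, $\langle q\rangle$, $L'$, $L''$ and $H$. The first two choices give
$$\|h-b\|\to f(1),\qquad \|\hat h_q-b\|\to f\big(d^2/(1+d^2)\big).$$
Part (a) follows from $r_{L'}\le r_{\langle q\rangle}$.

By Proposition 3.2(3), $P_Hb$ and $P_Hq$ are $o(1)$. Hence $r_H\to1$, which proves (c), and
$$r_{L''}=r_H-\frac{(b,q-P_Hq)^2}{\|q-P_Hq\|^2}=r_{\langle q\rangle}+o(1),$$
which proves (b). ∎

### 3.3 Proof of Theorem 2.2

Let $|\beta(i)|\le B$, and let $\omega_I$ be the difference between the largest and smallest entries of $\beta$ on the atom $I$. The partition is $\beta$-ordered, so $\sum_I\omega_I\le2B$. Projection onto $L=L(\mathcal P)$ averages over each atom, whence
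$$r_L\le\frac1{\|\beta\|^2}\sum_I|I|\,\omega_I^2\le\frac p{\|\beta\|^2}\cdot\frac{4B^2C}{k_p}\to0.$$
Proposition 3.2(2) and Theorem 3.1 now give $\|\hat h_L-b\|\to f(0)=0$. ∎

### 3.4 Proof of Theorem 2.3

Fix an outcome for which the preceding results hold on each block, and $N^TN\to\delta^2I$ for $N=[N_1\ N_2]$. Put
$$u_t=\beta_t/\sqrt p,\qquad x_t=\|X_t\|^2,\qquad y_t=W_tX_t=x_tu_t+N_tX_t .$$

**Step 1: Passing to the limit.** The Gram matrix $G_p$ of $q,u_1,u_2$ and the $2n$ columns of $N$ converges, by A5 and Proposition 3.2. The columns of $G_p^{1/2}$ are an isometric copy of these vectors in $\mathbb R^{2n+3}$, and they converge too. All our estimators lie in the span of these vectors, and their construction commutes with linear isometries. We may therefore assume that the vectors themselves converge.

From here on, $q,u_t,N_t,y_t$ denote the limits. The columns of $[N_1\ N_2]$ then have length $\delta$, and are orthogonal to each other and to $q,u_1,u_2$. In particular, $q,y_1,y_2$ are linearly independent. Define
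$$V=\langle q,y_1,y_2\rangle,\qquad \Pi(c)=\langle q,\ c_1y_1+c_2y_2\rangle\subset V\quad(0\ne c\in\mathbb R^2).$$

By Proposition 3.3, $h_t\to y_t/\|y_t\|$. The projections onto $L$ and $\langle h_2,L\rangle$ thus converge to those onto $\langle q,y_1\rangle$ and $V$. The columns of $N_2$ are orthogonal to $\langle q,y_1\rangle$, so Theorem 3.1 applies to $L$ on the second block. It gives
$$\hat h_L\to h^*:=P_Vu_2/\|P_Vu_2\|,$$
the unique unit vector of $V$ nearest to $\lim b_2$. Applied to $\langle q\rangle$, it shows that $\hat h_q^s$ converges to a unit vector of $\Pi(0,1)$. Hence $\lim\Delta^s\le0$.

**Step 2: The pooled weights.** Let $F$ be the $2n\times2$ block diagonal matrix with blocks $X_1,X_2$. For the double block,
$$W^TW\to A=\delta^2I+\gamma F\begin{pmatrix}1&\nu\\ \nu&1\end{pmatrix}F^T .$$
The largest eigenvalue of $A$ is $\delta^2+\gamma\lambda$ for some $\lambda>0$, and the smallest is $\delta^2$. So the pooled $\psi_p$ has a limit in $(0,1)$. The leading eigenvectors of $A$ are the vectors $Fc$, $c\ne0$, with
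$$\begin{pmatrix}x_1&\nu x_2\\ \nu x_1&x_2\end{pmatrix}c=\lambda c,\tag{5}$$
and $\lambda$ is the spectral radius of this matrix.

Write the pooled PCA estimator as $h=W\phi_p/\|W\phi_p\|$, where $\phi_p$ is a leading unit eigenvector of $W^TW$. Along any subsequence on which $\phi_p$ converges, its limit is such a vector $Fc$, and $h$ tends to the normalization of $c_1y_1+c_2y_2$. The vector that is normalized to form $\hat h_q^d$ also converges. Its limit is nonzero, because its inner product with $h$ equals $\psi_p^2(1-(h,q)^2)/(1-\psi_p^2)$. So along the subsequence, $\hat h_q^d$ tends to a unit vector of $\Pi(c)\subset V$. By compactness, $\limsup\Delta^d\le0$.

Outside $\Omega_0$, the matrix in (5) has discriminant $(x_1-x_2)^2+4\nu^2x_1x_2>0$, so $\lambda$ is simple. By Perron-Frobenius, either $c$ or $-c$ is nonnegative. The convention $(h,q)\ge0$ selects $c\ge0$, since $(y_t,q)=\mu x_t>0$. Thus $\phi_p$ has only one limit point, and $\hat h_q^d$ converges. This proves (a).

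Subtracting $\nu$ times the second row of (5) from the first gives $\lambda(c_1-\nu c_2)=(1-\nu^2)x_1c_1$. Outside $\Omega_0$, the pooled weights therefore satisfy
$$c_2\ge0,\qquad c_1\ge\nu c_2.\tag{6}$$

**Step 3: The best weights.** Let a tilde denote the component orthogonal to $q$. Then $\tilde y_t=x_t\tilde u_t+N_tX_t$, with $\|\tilde u_t\|^2=\mu^2d^2$ and $(\tilde u_1,\tilde u_2)=\rho\mu^2d^2$. Write
$$P_Vu_2=\mu q+c_1^*\tilde y_1+c_2^*\tilde y_2 .$$
Take the inner product with $\tilde y_t$ and divide by $x_t\mu^2d^2$. With $\varepsilon=\delta^2/(\mu^2d^2)$, this gives
$$\begin{pmatrix}x_1+\varepsilon&\rho x_2\\ \rho x_1&x_2+\varepsilon\end{pmatrix}c^*=\begin{pmatrix}\rho\\1\end{pmatrix}.\tag{7}$$
In particular $c^*\ne0$. Subtracting $\rho$ times the second row from the first gives
$$c_1^*=\theta\rho\,c_2^*,\qquad \theta=\frac{\varepsilon}{\varepsilon+(1-\rho^2)x_1}\in(0,1].$$
Consequently $h^*$ can lie in $\Pi(c)$ only if
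$$c_1=\theta\rho\,c_2.\tag{8}$$
Whenever (8) fails, every unit vector of $\Pi(c)$ is strictly farther from $\lim b_2$ than $h^*$ is.

For the single block, $c_1=0$ and $c_2=1$, so (8) forces $\rho=0$. For the double block outside $\Omega_0$, conditions (6) and (8) force $c_2>0$ and $\theta\rho\ge\nu\ge0$. Then $\rho\ge\nu$, and (1) gives $\rho=1$. This proves (b). ∎

## 4 Supplemental Proofs

It remains to prove the two propositions, and to show that $\Omega_0$ must be excluded.

### 4.1 Proof of Proposition 3.2

(1) For fixed $j,l$, the variables $Z_{ij}Z_{il}$ are independent over $i$, with mean $\delta^2\mathbf 1_{j=l}$ and variance at most $M$. Apply the strong law.

For the other two parts, note that $\sum_p\mathbb EY_p^2<\infty$ implies $\sum_pY_p^2<\infty$ almost surely, and hence $Y_p\to0$.

(2) Let $z$ be a column of $Z$, and let $P=P_L$. Then
$$\|Pz\|^2-\delta^2\dim L=\sum_iP_{ii}(z_i^2-\delta^2)+2\sum_{i<j}P_{ij}z_iz_j .$$
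Given $L$, the summands are centered and uncorrelated. The conditional second moment of the sum is therefore at most
$$M\sum_iP_{ii}^2+4\delta^4\sum_{i<j}P_{ij}^2\le2M\operatorname{tr}P^2\le2Mk_p .$$
Take $Y_p=(\|Pz\|^2-\delta^2\dim L)/p$. Admissibility gives $Y_p\to0$, and then $\|Pz\|^2/p\to0$. Now sum over the columns.

(3) Given $v$, rotation invariance shows that $\|P_Hv\|^2$ is distributed as the sum of $k_p$ squared coordinates of a uniform unit vector. This is the $\mathrm{Beta}(k_p/2,(p-k_p)/2)$ law, with mean $k_p/p$ and variance
$$\frac{2k_p(p-k_p)}{p^2(p+2)}\le\frac{2k_p}{p^2}.$$
Take $Y_p=\|P_Hv\|^2-k_p/p$. ∎

### 4.2 Proof of Proposition 3.3

We have $W=uX^T+N$ with $u=\beta/\sqrt p$. By Proposition 3.2,
$$W^TW\to\gamma XX^T+\delta^2I .$$
The limit has the simple leading eigenvalue $\delta^2(1+\kappa)$, with eigenvector $X$, and its other eigenvalues equal $\delta^2$. The eigenvalues of $W^TW$ are $n/p$ times the $n$ largest eigenvalues of $S$, so $\psi_p^2\to1-1/(1+\kappa)=\psi^2$.

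Choose leading unit eigenvectors $\phi_p$ of $W^TW$ with $\phi_p\to X/\|X\|$. Since $W$ is bounded in norm,
$$h=\pm\frac{W\phi_p}{\|W\phi_p\|}=\pm\frac{WX}{\|WX\|}+o(1).$$
The sign is eventually positive, because $(WX,q)\to\mu\|X\|^2>0$. Finally,
$$WX=\|X\|^2\|u\|\,b+NX,\qquad \|u\|^2\to\gamma,\qquad \|WX\|^2\to\delta^2(1+\kappa)\|X\|^2 .$$
This gives the second expansion, with $\xi=X/\lim\|WX\|$. ∎

### 4.3 A counterexample on $\Omega_0$

This example plays no part in the proofs above. We use the notation of Section 3.4.

Take $n=2$, factor returns $\pm1/\sqrt2$ with equal probability, and iid centered normal specific returns of variance $D=\delta^2$. Let $\beta_t(i)=3$ if $i=1$ or $i\equiv t\pmod3$, and $\beta_t(i)=0$ otherwise. Then A1–A5 hold, with
$$(\beta_1,\beta_2)=9,\quad \mu=1,\quad d^2=2,\quad \rho=-\tfrac12,\quad \nu=0,\quad x_1=x_2=1 .$$
The eigenvalues of $A$ are $3+D,\,3+D,\,D,\,D$, and its leading eigenspace is the range of $F$.

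Condition on $X$ and fix a unit vector $\phi$ in that range. We claim that, up to sign, $\phi$ is almost surely a limit point of $\phi_p$. Apply the central limit theorem to consecutive triples of rows of $R$. It shows that $E_p=\sqrt p\,(W^TW-A)$ converges in law to a Gaussian symmetric matrix. This limit has full support, since no nonzero quadratic form in a row of $R$ is constant.

For each $\eta>0$, the tail event $\liminf\|E_p-\phi\phi^T\|\le\eta$ thus has positive probability, and so probability one by the zero-one law. Hence $E_p\to\phi\phi^T$ along a subsequence. On the unit sphere, $\phi$ maximizes the quadratic form of $A$ and $\phi_p$ maximizes that of $W^TW$, so $\phi_p^TE_p\phi_p\ge\phi^TE_p\phi$. Therefore $(\phi_p,\phi)^2\to1$ along the subsequence, as claimed.

The pooled $\psi_p^2$ tends to $2/(3+D)$. By the claim and identity (4), each $c$ with $c_1+c_2>0$ almost surely gives a limit point of $\hat h_q^d$ in the direction
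$$(c_1+c_2)\,q+\frac{2-w}{3+D-w}\,(c_1\tilde y_1+c_2\tilde y_2),\qquad w=\frac{(c_1+c_2)^2}{c_1^2+c_2^2}.\tag{9}$$
Taking $c$ to be each coordinate vector gives $q+\tilde y_t/(2+D)$ for $t=1,2$. These two vectors have equal lengths, but their inner products with $u_2$ are $1-1/(2+D)$ and $1+2/(2+D)$. So $\Delta^d$ almost surely has no limit.

Finally, the solution of (7) is
$$c_1^*=\frac{-D}{(D+1)(D+3)},\qquad c_2^*=\frac{2D+3}{(D+1)(D+3)}.$$
For $c=c^*$, the vector (9) is a positive multiple of $h^*$ when $(2-w)/(3+D-w)=1/(D+1)$. This equation reduces to $4D^2-3D-9=0$. For $D=(3+\sqrt{153})/8$, it follows that $\limsup\Delta^d=0$ almost surely.
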